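\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bh}{\mathbf h}
\newcommand{\bR}{\mathbf R}
\newcommand{\sM}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

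\title{\textbf{Controllability of Coupled Forward Stochastic Parabolic
Systems with a Cascade Condition of Positive Probability or with
Markovian Coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two coupled forward stochastic reaction--convection--diffusion
equations with a localized control in the first drift and a control acting
on the whole domain in each diffusion term. Elgrou, Gregorio and Rhandi
proved null and approximate controllability when, almost surely, the
zero-order coupling into the second equation has a strict sign on a fixed
part of the control region and the corresponding first-order coupling
vanishes. We show that these two conditions need only hold with positive
probability, on a random open subset of the control cylinder. We then show
that random fluctuations can replace them. For this we assume that, in some
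connected cylinder, the reaction coefficients are $C^1$ functions of the
current value of the Brownian motion and the other coefficients are
deterministic, and that certain reaction coefficients are deterministic on
a ball. A coupling that fluctuates in the control region then gives
controllability without the vanishing of the first-order coupling. For
triangular systems it may fluctuate away from the control region, at a place
where the first potential is deterministic. If all coefficients are
deterministic on the ball and the fluctuations satisfy a nondegeneracy
condition elsewhere in the cylinder, the diffusion controls alone give null
controllability. The main tools are a local Carleman estimate and Gaussian
integration by parts on very short Brownian bridges.
\end{abstract}

\section{Introduction and Main Results}

A parabolic system with fewer drift controls than equations is usually
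controlled through its coupling terms. For deterministic cascade systems
this works when the zero-order coupling has a strict sign on an open part of
the control region \cite{dT,GBdT}. The picture changes outside this setting.
If the coupling is supported away from the control region, null
controllability is known under sign and geometric control conditions
\cite{ABL}, but it can fail or need a positive minimal time, even in one
dimension \cite{AKBGT,BM}. A first-order coupling can destroy
controllability even when the two regions meet \cite{DL}.

For a single forward stochastic parabolic equation, null controllability
with a localized drift control and a global diffusion control is due to Tang
and Zhang \cite{TZ}; see \cite{BBEM} for bounded convection terms. The
diffusion control can be removed for noise coefficients that are independent
of the space variable \cite{Lu} or, on the torus, analytic \cite{LW1}, but
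not in general \cite{HL}. Coupled forward systems with space-independent
coefficients are studied in \cite{LL}.

Two works are closest to this one. Elgrou, Gregorio and Rhandi \cite{EGR}
extended the cascade theorem to two stochastic equations with coefficients
depending on time, space and the sample point. L\"u and Wang \cite{LW2} gave
a general method for passing from deterministic to stochastic
controllability when the diffusion is fully controlled. It requires a
controlled trajectory for almost every sample point, square integrable over
the probability space. In both works, almost every deterministic system
obtained by freezing the sample point is itself controllable. We show that
much less is needed, and that the randomness of a coefficient can be the
source of controllability.

Let $T>0$, let $G\subset\R^N$ be a bounded connected open set with $C^4$
boundary $\Gamma$, and let $G_0\subset G$ be nonempty and open. Put
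\[
Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad Q_0=(0,T)\times G_0 .
\]
Let $W$ be a standard real Brownian motion on a complete probability space
$(\Omega,\cF,\PP)$, with augmented natural filtration $\{\cF_t\}$. Thus
$\cF_0$-measurable variables are deterministic. A subscript $\cF$ indicates
a space of adapted processes. We write $\|\cdot\|_{\mathcal O}$ for the
$L^2$ norm on a set $\mathcal O$, and $\|\cdot\|=\|\cdot\|_G$.

The standing assumptions are those of \cite{EGR}. For $i=1,2$, let
$L_iy=\dv(A_i\nabla y)$, where $A_i$ is symmetric,
$A_i\ge\tau_0\,\mathrm{Id}$ with $\tau_0>0$, and the entries of $A_i$ belong
to $L^\infty_\cF(\Omega;C^1([0,T];W^{2,\infty}(G)))$. Let
\[
a_{ij}\in L^\infty_\cF(0,T;L^\infty(G)),\qquad
B_{ij}\in L^\infty_\cF(0,T;L^\infty(G;\R^N)),\qquad \ba=(a_{ij})_{i,j=1,2}.
\]
The control system is
\begin{equation}\label{sys}
\begin{cases}
dy-L_1y\,dt=[\xi_1+a_{11}y+a_{12}z+B_{11}\cdot\nabla y+B_{12}\cdot\nabla z
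+\chi_{G_0}f]\,dt+g_1\,dW&\text{in }Q,\\
dz-L_2z\,dt=[\xi_2+a_{21}y+a_{22}z+B_{21}\cdot\nabla y+B_{22}\cdot\nabla z]
\,dt+g_2\,dW&\text{in }Q,\\
y=z=0&\text{on }\Sigma,\\
(y,z)(0)=Y_0&\text{in }G,
\end{cases}
\end{equation}
where $Y_0\in L^2(G;\R^2)$, and the sources $\xi=(\xi_1,\xi_2)$ and the
controls $f,g_1,g_2$ are adapted and square integrable. We call \eqref{sys}
\emph{null controllable} if, for $\xi=0$, every $Y_0$ can be driven to
$(y,z)(T)=0$ a.s.\ by controls of norm at most $C\|Y_0\|$. We call it
\emph{approximately controllable} if, for all $Y_0$ and $\xi$, the reachable
states are dense in $L^2_{\cF_T}(\Omega;L^2(G;\R^2))$.

For $U=(u_1,u_2)$ set
\[
(\cA^*U)_i=L_iu_i+\sum_ja_{ji}u_j-\dv\Big(\sum_ju_jB_{ji}\Big).
\]
With $\bh=(h,k)$ and $\bR=(H,K)$, the adjoint of \eqref{sys} is
\begin{equation}\label{adj}
d\bh+\cA^*\bh\,dt=\bR\,dW\ \text{ in }Q,\qquad \bh=0\ \text{ on }\Sigma,
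\qquad \bh(T)\in L^2_{\cF_T}(\Omega;L^2(G;\R^2)).
\end{equation}
Both systems are well posed in the usual energy spaces; see \cite{EGR}. For
a fixed $\omega$ we also use the \emph{frozen system}
\begin{equation}\label{frozen}
\partial_tU+\cA^*(t,\omega)U=0\ \text{ in }Q,\qquad U=0\ \text{ on }\Sigma,
\qquad U(T)\in L^2(G;\R^2).
\end{equation}
Let $\Lambda(t,\omega)\in[0,\infty]$ be the least constant such that
$\|U(t)\|^2\le\Lambda(t,\omega)\|u_1\|^2_{(t,T)\times G_0}$ for all its
solutions, with $\Lambda=\infty$ if there is none. Define
\[
\kappa(t)=\E\Big[\frac1{1+\Lambda(t)}\,\Big|\,\cF_t\Big],\qquad 0\le t<T,
\]
where we take a progressively measurable version.

We say that the \emph{cascade condition} holds on an open cylinder
$\mathcal O\subset Q$ if, for some $a_0>0$ and one choice of sign,
\begin{equation}\label{casc}
\pm a_{21}\ge a_0\quad\text{and}\quad B_{21}=0\qquad\text{a.e.\ in }\mathcal O.
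\end{equation}
Theorems 1.1 and 1.2 of \cite{EGR} assume that \eqref{casc} holds almost
surely on a fixed cylinder $(0,T)\times\widetilde G_0\subset Q_0$ with a
fixed $a_0$, and that $B_{21}=0$ in all of $Q$. Our first result weakens
these assumptions and adds no others.

\begin{thm}\label{thm1}
Assume that, for every $\omega$ in an event of positive probability,
\eqref{casc} holds on some nonempty open cylinder
$\mathcal O(\omega)\subset Q_0$ with some $a_0(\omega)>0$. Then
$\kappa(0)>0$, and \eqref{sys} is null and approximately controllable. More
precisely, whenever the right-hand side below is finite, there are controls
such that $(y,z)(T)=0$ a.s.\ and
\begin{equation}\label{cost}
\E\iint_Q(\chi_{G_0}f^2+g_1^2+g_2^2)\,dx\,dt\le
C_*\Big(\frac{\|Y_0\|^2}{\kappa(0)}
+\E\int_0^T\frac{\|\xi(t)\|^2}{\kappa(t)}\,dt\Big).
\end{equation}
Here $0/0=0$ and $C_*=C_0(1+\mu)^2e^{C_0T(1+\mu)}$, where
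$\mu=\sum_{i,j}(\|a_{ij}\|_\infty+\|B_{ij}\|_\infty^2)$ and $C_0$ depends
only on $G$, $\tau_0$ and the bounds for $A_1,A_2$.
\end{thm}

The next two results do not require \eqref{casc} anywhere in $Q_0$. They
rely on the following local structure.

\begin{itemize}
\item[(M)] There are an open interval $I\subset(0,T)$ and a connected open
set $\cD\subset G$ such that, on $I\times\cD$, the $A_i$ and $B_{ij}$ are
deterministic and
\[
\ba(t,x,\omega)=F(t,x,W(t,\omega)).
\]
The matrix function $F=(F_{ij})(t,x,w)$ is bounded and Borel, and
$\partial_wF$ exists and is bounded and continuous on $I\times\cD\times\R$.
\end{itemize}
We also need a ball $\cD_0\subset\cD$ with one of two properties.
\begin{itemize}
\item[(Q1)] All the $a_{ij}$ are deterministic on $I\times\cD_0$.
\item[(Q2)] $\cD_0\subset G_0$, and $a_{22}$ is deterministic on
$I\times\cD_0$.
\end{itemize}
These conditions place no restriction on the coefficients outside
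$I\times\cD$. Below, $P_*=(t_*,x_*,w_*)$ is a point of $I\times\cD\times\R$.

\begin{thm}\label{thm2}
Assume \textup{(M)} and either \textup{(Q1)} or \textup{(Q2)}. Suppose that
$\partial_wF_{2j}(P_*)\ne0$ for some $P_*$ and some $j\in\{1,2\}$, and that
one of the following holds:
\begin{enumerate}[\upshape(a)]
\item $x_*\in G_0$;
\item $a_{12}=0$ and $B_{12}=0$ in $I\times G$, and $a_{1j}$ is
deterministic near $(t_*,x_*)$.
\end{enumerate}
Then \eqref{sys} is null and approximately controllable.
\end{thm}

Taking $I\times\cD=Q$ and $j=1$, and using (Q2) and (b), we obtain a
statement with no sign or geometric condition.

\begin{cor}\label{cor}
Let $a_{12}=0$ and $B_{12}=0$, and let all coefficients other than $a_{21}$
be deterministic; in particular, $B_{21}$ is any bounded deterministic
field. Let $a_{21}=F_{21}(t,x,W(t))$, where $F_{21}$ is bounded and Borel and
$\partial_wF_{21}$ is bounded and continuous. If $a_{21}$ is not
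deterministic, then \eqref{sys} is null and approximately controllable for
every nonempty open set $G_0\subset G$.
\end{cor}

In these results the fluctuating coefficient, together with the diffusion
controls, acts like a localized drift control in the second equation. The
same mechanism can replace $f$.

\begin{thm}\label{thm3}
Assume \textup{(M)} and \textup{(Q1)}. Suppose that one of the following
holds at some $P_*$:
\begin{enumerate}[\upshape(a),start=3]
\item for some $j\in\{1,2\}$ we have $\partial_wF_{1j}(P_*)\ne0$, and on a
fixed open cylinder containing $(t_*,x_*)$ the coefficient $a_{2j}$ is
deterministic and \eqref{casc} holds a.s.\ with a fixed $a_0$;
\item $\det\partial_wF(P_*)\ne0$.
\end{enumerate}
Then \eqref{sys} is null and approximately controllable with $f=0$.
\end{thm}

For instance, Theorem \ref{thm3} applies to deterministic $A_i,B_{ij}$ and
$\ba=\zeta(x)\sin(W(t))\,\mathrm{Id}$, for any nonzero $\zeta\in C_c(G)$.

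The following examples show the role of the hypotheses. In each of them
$L_1=L_2=\Delta$, $\xi=0$, and the coefficients not mentioned are zero. Let
$s_1$ and $e_1>0$ be the first Dirichlet eigenvalue and normalized
eigenfunction of $-\Delta$. By the duality identity \eqref{dual} below, a
solution of \eqref{adj} with $\bR=0$, $h=0$ in $Q_0$ and $\bh(0)\ne0$ rules
out both kinds of controllability. When $f=0$, the condition on $h$ is not
needed.

\begin{itemize}
\item \emph{The factor $1/\kappa(0)$ has the right order.} Let
$\Omega'\in\cF_{T/2}$ have probability $p>0$, and let
$a_{21}=\chi_{\Omega'}\chi_{(T/2,T)}$. Then $\kappa(0)=cp$ with $c>0$
independent of $p$. Any null control for $Y_0=(0,e_1)$ satisfies
\[
0=e^{s_1T}\E\langle z(T),e_1\rangle
=1+\int_{T/2}^Te^{s_1t}\,\E[\chi_{\Omega'}\langle y(t),e_1\rangle]\,dt .
\]
By the Cauchy--Schwarz inequality and the energy estimate for $y$, its
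squared norm is at least $c'/p$.

\item \emph{A deterministic first-order coupling can be an obstruction}
(compare \cite{DL}). Let $G_0\Subset G$, and let $\zeta\in C_c^\infty(G)$
equal $1$ on $G_0$. Put $B_{21}=-\zeta\nabla e_1/(s_1e_1)$ and
$a_{21}=\dv(e_1B_{21})/e_1$. Then $a_{21}=1$ on $G_0$, but
$\bh=(0,e^{s_1t}e_1)$ solves \eqref{adj} with $\bR=0$. So the assumption on
$B_{21}$ discussed in \cite[Remark 1.1]{EGR} cannot simply be deleted. By
Corollary \ref{cor}, adding $\zeta_1(x)\sin W(t)$ to $a_{21}$ restores
controllability for every nonzero $\zeta_1\in C_c(G)$, however small.

\item \emph{Corollary \ref{cor} can fail for couplings with memory.} Let
$0\ne\zeta\in C_c^\infty(G\setminus\overline{G_0})$ and
\[
k=e^{s_1t}e_1,\qquad h=\zeta(x)\int_0^t\sin W(s)\,ds,\qquad
a_{21}=-(\partial_th+\Delta h)/k .
\]
Then $a_{21}$ is bounded, adapted and not deterministic, while $(h,k)$
solves \eqref{adj} with $\bR=0$ and $h=0$ in $Q_0$.

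\item \emph{Condition \textup{(Q1)} cannot be deleted from Theorem
\ref{thm3}.} The matrix $\ba=\sin(W(t))\,\mathrm{Id}$ satisfies (M) and (d).
However, $h=k=\exp(s_1t-\int_0^t\sin W(s)\,ds)\,e_1$ solves \eqref{adj} with
$\bR=0$.
\end{itemize}

\begin{rmk}
Under the assumptions of \cite{EGR}, Lemma \ref{lmobs} gives
$1/\kappa(t)\le e^{C/(T-t)}$. Hence \eqref{cost} admits the
Carleman-weighted sources of that paper once its Carleman parameter is
large. If those assumptions hold only on an event of probability $p$, then
\cite[Proposition 3.1]{EGR}, applied to the frozen systems, gives
$C_*/\kappa(0)\le p^{-1}e^{CM}$, with $M$ the explicit constant defined
there. For $p=1$ this is the cost obtained in \cite{EGR}.
\end{rmk}

\begin{rmk}
The proof of Theorem \ref{thm1} uses only that $\PP(\Lambda(0)<\infty)>0$.
The cost is bounded in terms of a harmonic mean of the frozen costs, so
these need be neither almost surely finite nor integrable.
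\end{rmk}

\begin{rmk}
As in \cite{EGR}, the controls $g_1,g_2$ act on all of $G$. In Theorems
\ref{thm2} and \ref{thm3}, null controllability is asserted for $\xi=0$, and
we do not make the cost explicit.
\end{rmk}

Section \ref{sec2} contains the deterministic estimates. Section \ref{sec3}
derives the observability inequalities for \eqref{adj}; the main new step is
Proposition \ref{propvirt}. The three theorems are proved in Section
\ref{sec4}.

\section{Carleman Estimates}\label{sec2}

In this section $\omega$ is fixed. The constants depend on the coefficients
only through their bounds and $\tau_0$, and through $a_0$ where it occurs.
They may also depend on $T$ and on the spatial sets involved.

\subsection{Preliminary Tools}

Solutions of \eqref{frozen} satisfy, for $0<t\le T$, the energy estimate
\begin{equation}\label{energy}
\sup_{s\le t}\|U(s)\|+\|U\|_{L^2(0,t;H^1_0)}
+\|\partial_tU\|_{L^2(0,t;H^{-1})}\le C\|U(t)\|.
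\end{equation}
We use the Carleman estimate of Imanuvilov and Yamamoto \cite{IY}. The form
below is \cite[Theorem 3.1]{BBEM}, or \cite[Lemma 2.2]{EGR}, for
deterministic data.

\begin{lm}\label{lmIY}
Let $\cB\subset G$ be a ball. There are a strictly negative function
$\varphi_0\in C^2(\overline G)$ and a constant $C$ with the following
property. Let $(t,t+\ell)\subset(0,T)$ and $\lambda\ge C(\ell+\ell^2)$, and
put
\[
\nu(s)=\frac{\lambda}{(s-t)(t+\ell-s)},\qquad \theta=e^{\nu\varphi_0}.
\]
Every weak solution of $\partial_su+L_iu=\mathsf f_0+\dv\mathsf f_1$ in
$(t,t+\ell)\times G$, with zero Dirichlet values and
$\mathsf f_0,\mathsf f_1\in L^2$, satisfies
\[
\iint\theta^2(\nu^3u^2+\nu|\nabla u|^2)\le
C\iint\theta^2(\chi_\cB\nu^3u^2+\mathsf f_0^2+\nu^2|\mathsf f_1|^2),
\]
where the integrals are over $(t,t+\ell)\times G$.
\end{lm}

The following consequences are standard. The proof of (ii) is the local
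energy argument of \cite{dT,GBdT,EGR}; we repeat it to show that $B_{21}$
need only vanish locally.

\begin{lm}\label{lmobs}
Let $J=(t,t+\ell)\subset(0,T)$, let $\cB,\cB'\subset G$ be balls, and let
$U$ solve \eqref{frozen}. With $C$ independent of $t$ and $\ell$:
\begin{enumerate}[\upshape(i)]
\item $\|U(t)\|\le e^{C/\ell}\|U\|_{J\times\cB}$;
\item if \eqref{casc} holds on $J\times\cB$, then
$\|U(t)\|\le e^{C/\ell}\|u_1\|_{J\times\cB}$;
\item if $a_{12}=0$ and $B_{12}=0$ on $J\times G$, then
$\|U(t)\|\le e^{C/\ell}(\|u_1\|_{J\times\cB}+\|u_2\|_{J\times\cB'})$.
\end{enumerate}
\end{lm}

\begin{proof}
Take balls $\cB^1\Subset\cB^2\Subset\cB$. Apply Lemma \ref{lmIY} with
$\cB^1$ to both components, with $\lambda=C'\ell$ and $C'$ large. Since
$\nu\ge4C'/T$, all lower-order terms are absorbed, and
\[
\mathcal I:=\iint\theta^2(\nu^3|U|^2+\nu|\nabla U|^2)
\le C\iint_{J\times\cB^1}\theta^2\nu^3|U|^2 .
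\]
The functions $\theta^2\nu^3$ and $\theta^2\nu^7$ are bounded, and
$\theta^2\nu^3\ge e^{-C/\ell}$ on the middle half of $J$. With
\eqref{energy} this proves (i), and its analogue for one equation.

For (ii), put $\mathcal X=\iint_{J\times\cB}\theta^2\nu^7u_1^2$ and
$\mathcal Y=\iint_{J\times\cB^2}\theta^2\nu^5|\nabla u_1|^2$. Let
$0\le\zeta\in C_c^\infty(\cB^2)$ equal $1$ on $\cB^1$. Integrate
$\frac d{ds}\int\zeta\theta^2\nu^3u_1u_2\,dx$ over $J$. Using \eqref{casc}
and $|\nu'|\le C\nu^2$, we get
\[
a_0\iint\zeta\theta^2\nu^3u_2^2\le
C\iint_{J\times\cB^2}\theta^2\nu^3(\nu|u_1|+|\nabla u_1|)(\nu|U|+|\nabla U|)
\le C\mathcal I^{1/2}(\mathcal X+\mathcal Y)^{1/2}.
\]
Hence $\mathcal I\le C(\mathcal X+\mathcal Y)$. Next test the first equation
with $\tilde\zeta^2\theta^2\nu^5u_1$, where
$\tilde\zeta\in C_c^\infty(\cB)$ equals $1$ on $\cB^2$. This gives
$\mathcal Y\le C\mathcal X+C(\mathcal X\mathcal I)^{1/2}$. Thus
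$\mathcal I\le C\mathcal X$, and (ii) follows.

In case (iii), $u_2$ solves a closed equation. The scalar version of (i) on
the second half of $J$ gives
$\sup_{t\le s\le t+\ell/2}\|u_2(s)\|\le e^{C/\ell}\|u_2\|_{J\times\cB'}$. On
the first half, subtract from $u_1$ the solution of its equation with source
$-a_{21}u_2+\dv(u_2B_{21})$ and zero value at $t+\ell/2$. That solution is
bounded in $C([t,t+\ell/2];L^2)$ by $C\sup\|u_2(s)\|$. Applying the scalar
version of (i) to the difference proves (iii).
\end{proof}

Backward uniqueness follows from the Dirichlet quotient method \cite{BT},
carried out in $H^{-1}$.

\begin{lm}\label{lmbu}
If $U$ solves \eqref{frozen} and $U(0)=0$, then $U(T)=0$.
\end{lm}

\begin{proof}
Let $\mathsf L=-\mathrm{diag}(L_1,L_2):H^1_0\to H^{-1}$, and equip $H^{-1}$
with the products $(v,v')_t=\langle v,\mathsf L(t)^{-1}v'\rangle$. We have
$U'=\mathsf LU+\Phi$ with $\|\Phi\|_{H^{-1}}\le C\|U\|$. Suppose that
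$U(T)\ne0$, and let $(t_1,T]$ be the largest interval in $(0,T]$ on which
$U\ne0$. There put
\[
\mathsf e=(U,U)_t,\qquad \mathsf n=\|U\|^2/\mathsf e,\qquad
\Upsilon=\mathsf LU-\mathsf nU .
\]
Then $(U,\Upsilon)_t=0$, $\mathsf e'=2(U',U)_t+O(\mathsf e)$ and
$(\|U\|^2)'=2(U',\mathsf LU)_t$. Consequently
\[
\mathsf n'=\frac{2(\Upsilon+\Phi,\Upsilon)_t}{\mathsf e}+O(\mathsf n)
\ge-\frac{(\Phi,\Phi)_t}{2\mathsf e}-C\mathsf n\ge-C\mathsf n .
\]
So $\mathsf n$ is bounded on $(t_1,T]$. Since
$\mathsf e'\le C(1+\mathsf n)\mathsf e$, the function $\mathsf e$ is bounded
below by a positive constant there. This contradicts $U(t_1)=0$.
\end{proof}

\subsection{A Local Carleman Inequality}

We consider weak solutions, with no boundary condition, of systems of one or
two equations
\begin{equation}\label{loc}
\partial_tu_i+\dv(A_i\nabla u_i)=\sum_j\big[\alpha_{ij}u_j+\dv(u_jb_{ij})\big].
\end{equation}
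The matrices $A_i\ge\tau_0\,\mathrm{Id}$ are symmetric and may differ from
each other. Let $\tau_1\ge\tau_0$ bound their operator norms, their
Lipschitz constants in $(t,x)$, and $|\alpha_{ij}|,|b_{ij}|$.

\begin{prop}\label{propprop}
Let $\cD\subset\R^N$ be bounded, open and connected. Let $\cD_0\subset\cD$
be a ball and let $\cD'\Subset\cD$. For every $n\ge1$ there are
$C_n,\ell_n>0$ such that, for $0<\ell\le\ell_n$, every solution of
\eqref{loc} in $[t,t+\ell]\times\cD$ satisfies
\[
\sup_{t\le s\le t+\ell^2}\|u(s)\|_{\cD'}\le e^{C_n/\ell}\|u(t)\|_{\cD_0}
+e^{-n/\ell}\sup_{t\le s\le t+\ell}\|u(s)\|_{\cD}.
\]
\end{prop}

For one equation without the terms $\dv(u_jb_{ij})$, estimates of this kind
at a single time are well known \cite{EFV}. To handle two different
principal parts we use a Gaussian weight with a small coefficient, an idea
taken from Bardos and Phung \cite{BP}.

Set
\[
\eta=\frac1{8\tau_1},\qquad m=2-4\eta\tau_0\in[\tfrac32,2),\qquad
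\beta=\frac{16\eta+4}{2^{1-m}-3^{1-m}},\qquad
\psi(\sigma)=\beta\sigma^{1-m}+\sigma .
\]
Fix $R\ge8$ with $\eta R^2/4\ge4\beta+16$. Since $m<2$, we can fix
$\sigma_0\in(0,1)$ with $\psi(\sigma_0)\le\eta/\sigma_0$. For $0\le s\le3$
define
\[
\sigma=s+\sigma_0,\qquad \varphi(s,x)=-\frac{\eta|x|^2}{\sigma}+\psi(\sigma),
\qquad \psi_*=\psi(3+\sigma_0)>0 .
\]
These choices give
\begin{equation}\label{levels}
\begin{aligned}
&\varphi\le\psi_*&&\text{if $s=3$, if $|x|\ge R/2$, or if $s=0$ and }|x|\ge1,\\
&\varphi\ge\psi_*+2&&\text{if $s=1$ and }|x|\le4 .
\end{aligned}
\end{equation}
For $\rho\le1\le\lambda$, use the coordinates
$(s,x)\mapsto(t+\rho^2s/\lambda,\,x_0+\rho x)$ and write
$D=\lambda^{-1}\nabla$ and $\cB_r=\{|x|<r\}$. On $[0,3]\times\cB_R$, system
\eqref{loc} becomes $\mathcal Pu=0$, where
\[
(\mathcal Pu)_i=\lambda^{-1}\partial_su_i+D\cdot(A_iDu_i)
-\sum_j\big[\rho^2\lambda^{-2}\alpha_{ij}u_j
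+\rho\lambda^{-1}D\cdot(u_jb_{ij})\big].
\]
In these coordinates the first derivatives of $A_i$ are $O(\rho)$. In the
rest of this section, $\|\cdot\|$ is the norm of $L^2(\R^N)$.

\begin{lm}\label{lmcarl}
There are $\rho_0,\lambda_0,C>0$, depending only on $N,\tau_0,\tau_1$, such
that the following holds for $\rho\le\rho_0$ and $\lambda\ge\lambda_0$. Let
$\tilde u\in L^2(0,3;H^1)\cap H^1(0,3;H^{-1})$ be supported in
$|x|\le3R/4$, and let $\mathcal P\tilde u=\mathsf f_0+D\cdot\mathsf f_1$
with $\mathsf f=(\mathsf f_0,\mathsf f_1)\in L^2$. Then
$v=e^{\lambda\varphi}\tilde u$ satisfies
\[
\sup_{0\le s\le3}\|v(s)\|\le C\lambda\big(\|v(0)\|+\|v(3)\|
+\|e^{\lambda\varphi}\mathsf f\|_{(0,3)\times\cB_R}\big).
\]
\end{lm}

\begin{proof}
Write $\|v\|_{\pm1}=\|(1-D\cdot D)^{\pm1/2}v\|$. For $A=A_i$ put
\[
X=2A\nabla\varphi,\qquad Z=\partial_s-X\cdot\nabla,\qquad
\cV=A\nabla\varphi\cdot\nabla\varphi-\partial_s\varphi,\qquad
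S=D\cdot AD+\cV,
\]
and $P=S+\lambda^{-1}Z$. Conjugating $\lambda^{-1}\partial_s+D\cdot AD$ by
$e^{\lambda\varphi}$ gives $P-\lambda^{-1}\dv(A\nabla\varphi)$. Therefore
\begin{equation}\label{Pv}
\|Pv_i\|_{-1}\le C\lambda^{-1}\|v\|+C\|e^{\lambda\varphi}\mathsf f\|_{\cB_R}.
\end{equation}

\noindent\textbf{Step 1. Right-hand sides in $L^2$.}
Let $z$ be smooth, with compact spatial support in $\cB_R$. Up to terms
bounded by $C(\|z(0)\|_1^2+\|z(3)\|_1^2)$, integration by parts shows that
$2\iint Sz\,Zz$ equals
\[
\iint\Big[-(\dv X)(ADz\cdot Dz-\cV z^2)+(ZA)Dz\cdot Dz
+2\sum_{j,l}(ADz)_j(\partial_jX_l)D_lz-(Z\cV)z^2\Big].
\]
Here
\[
X=-\frac{4\eta}{\sigma}Ax,\qquad \cV=-\frac{\eta q}{\sigma^2}-\psi',\qquad
q=|x|^2-4\eta Ax\cdot x\in[0,|x|^2].
\]
The terms containing a derivative of $A$ are $O(\rho)(z^2+|Dz|^2)$. With
$\varpi=(4\eta\operatorname{tr}A-m)/\sigma$, the rest of the integrand is
\begin{align*}
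&\varpi\,(ADz\cdot Dz-\cV z^2)
+\frac1\sigma\big(mADz\cdot Dz-8\eta|ADz|^2\big)\\
&\qquad+\frac1\sigma\Big(\frac{\eta}{\sigma^2}
\big[(m-2)q+8\eta(Ax\cdot x-4\eta|Ax|^2)\big]+\sigma\psi''+m\psi'\Big)z^2 .
\end{align*}
The second term is nonnegative because $8\eta A\le\mathrm{Id}$. For the same
reason the square bracket is at least $(m-2+4\eta\tau_0)|x|^2=0$. Also
$(\sigma\psi''+m\psi')/\sigma=m/\sigma\ge1/4$. The spatial integral of the
first term is $-\int\varpi zSz+O(\rho)\|z\|_1^2$. Since
$\lambda|Pz|^2\ge\lambda|Sz|^2+2Sz\,Zz$, we obtain
\[
\int_0^3\Big(\lambda\|Sz\|^2+\tfrac14\|z\|^2\Big)\le
\int_0^3\Big(\lambda\|Pz\|^2+C\|z\|\|Sz\|+C\rho\|z\|_1^2\Big)
+C\big(\|z(0)\|_1^2+\|z(3)\|_1^2\big).
\]
Ellipticity gives $\|z\|_1^2\le C(\|z\|^2+\|Sz\|^2)$. For small $\rho$ and
large $\lambda$ it follows that
\begin{equation}\label{L2carl}
\int_0^3\|z\|_1^2\le
C\Big(\lambda\int_0^3\|Pz\|^2+\|z(0)\|_1^2+\|z(3)\|_1^2\Big).
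\end{equation}
By density this holds for $z\in L^2(0,3;H^2)\cap H^1(0,3;L^2)$ with compact
spatial support in $\cB_R$.

\smallskip\noindent\textbf{Step 2. Right-hand sides in $H^{-1}$.}
Let $J_0=(1-D\cdot D)^{-1}$ and $J_l=D_lJ_0$ for $1\le l\le N$. These
operators gain one derivative in the $\lambda$-dependent norms, uniformly in
$\lambda$. For a bounded Lipschitz function $b$,
\begin{equation}\label{comm}
\|[J_l,b]\phi\|_1\le C\lambda^{-1}\|\nabla b\|_\infty\|\phi\|.
\end{equation}
Indeed, for $l\ge1$,
\[
(1-D\cdot D)[J_l,b]\phi=(D_lb)\phi+D\cdot\big((J_l\phi)Db\big)+Db\cdot DJ_l\phi .
\]
For $l=0$ the same identity holds without the first term. Taking
$\|\cdot\|_{-1}$ norms gives \eqref{comm}.

Extend $A,X,\cV$ from $\cB_R$ to bounded functions on $\R^N$ that are
Lipschitz in $x$. Let $\zeta\in C_c^\infty(\cB_R)$ equal $1$ on
$\cB_{3R/4}$, and set $z_l=\zeta J_lv_i$. By \eqref{comm},
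\[
\|Pz_l\|\le C\|Pv_i\|_{-1}+C\lambda^{-1}\|v_i\|_1,\qquad
\|z_l\|_1\le C\|v_i\|.
\]
Moreover $v_i=z_0-\sum_{l\ge1}D_lz_l+\sum_{l\ge1}(D_l\zeta)J_lv_i$, so
$\|v_i\|\le C\sum_l\|z_l\|_1$ for large $\lambda$. Apply \eqref{L2carl} to
each $z_l$, sum over $l$ and $i$, and use \eqref{Pv}. This gives
\[
\int_0^3\|v\|^2\le C\Big(\lambda^{-1}\int_0^3\|v\|_1^2
+\lambda\|e^{\lambda\varphi}\mathsf f\|^2_{(0,3)\times\cB_R}
+\|v(0)\|^2+\|v(3)\|^2\Big).
\]
Pairing $Pv_i$ with $v_i$ and integrating backward from $s=3$ gives
\[
\lambda^{-1}\sup_s\|v(s)\|^2+\int_0^3\|v\|_1^2\le
C\Big(\int_0^3\|v\|^2+\|e^{\lambda\varphi}\mathsf f\|^2_{(0,3)\times\cB_R}
+\|v(3)\|^2\Big).
\]
For large $\lambda$, the last two estimates prove the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propprop}]
First let $\mathcal Pu=0$ on $[0,3]\times\cB_R$, and put
$\sM=\sup_s\|u(s)\|_{\cB_R}$. Take $\tilde u=\chi u$, where
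$\chi\in C_c^\infty(\cB_{3R/4})$ equals $1$ on $\cB_{R/2}$. We have
\[
[\dv A_i\nabla,\chi]u_i=2\dv(u_iA_i\nabla\chi)-u_i\dv(A_i\nabla\chi).
\]
So Lemma \ref{lmcarl} applies with $|\mathsf f|\le C|u|$ and $\mathsf f$
supported in $|x|\ge R/2$. By \eqref{levels}, for large $\lambda$,
\[
\|u(1)\|_{\cB_4}\le e^{C\lambda}\|u(0)\|_{\cB_1}+e^{-\lambda}\sM .
\]
Next let $\chi_1\in C_c^\infty(\cB_4)$ equal $1$ on $\cB_3$, and put
$\zeta=\chi_1e^{-\varsigma\lambda(|x|-2)_+}$ with $0<\varsigma\le1$. Testing
the system with $\zeta^2u$ yields
\[
-\lambda\frac d{ds}\|\zeta u\|^2\le
C(1+\varsigma^2\lambda^2)\|\zeta u\|^2+Ce^{-2\varsigma\lambda}\sM^2 .
\]
For $0\le s\le1$, Gronwall's lemma gives
$\|u(s)\|_{\cB_2}\le Ce^{C\varsigma^2\lambda}
(\|u(1)\|_{\cB_4}+e^{-\varsigma\lambda}\sM)$.
Fix $\varsigma$ with $C\varsigma\le1/2$. Then, for large $\lambda$,
\begin{equation}\label{twoball}
\sup_{0\le s\le1}\|u(s)\|_{\cB_2}\le
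e^{C\lambda}\|u(0)\|_{\cB_1}+e^{-\varsigma\lambda/3}\sM .
\end{equation}

Return to the original variables. Since $\cD$ is connected, we can choose
$\rho\le\rho_0$ and points $x_0,\dots,x_L$ such that
$\cB_\rho(x_0)\subset\cD_0$, $|x_{l+1}-x_l|\le\rho$,
$\cB_{R\rho}(x_l)\subset\cD$, and the balls $\cB_{2\rho}(x_l)$ cover $\cD'$.
Apply \eqref{twoball} at $x_l$ with $\lambda=n_l/\ell$ and $n_l\ge3$. For
small $\ell$ we have $\ell^2\le\rho^2/\lambda$ and $3\rho^2/\lambda\le\ell$.
Because $\cB_\rho(x_{l+1})\subset\cB_{2\rho}(x_l)$, each estimate can be
inserted into the next. Choose $n_L,n_{L-1},\dots,n_0$ in this order so that
$\varsigma n_l/3\ge n+1+C\sum_{l'>l}n_{l'}$. Summing over the balls proves
the proposition.
\end{proof}

\section{Observability Results}\label{sec3}

Let $(\bh,\bR)$ solve \eqref{adj}, and define $\eps\ge0$ by
\[
\eps^2=\E\iint_Q(\chi_{G_0}h^2+H^2+K^2)\,dx\,dt .
\]
For Theorem \ref{thm3} we take $G_0=\emptyset$ throughout this section and
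the next.

\subsection{Comparison with the Frozen Systems}

\begin{lm}\label{lmdec}
There is
$U=(u_1,u_2)\in L^2(\Omega;C([0,T];L^2)\cap L^2(0,T;H_0^1))$, not
necessarily adapted, that solves \eqref{frozen} for almost every $\omega$
and satisfies
\begin{equation}\label{dec}
\sup_{0\le t\le T}\E\|\bh(t)-U(t)\|^2+\E\|u_1\|_{Q_0}^2\le C_*\eps^2 ,
\end{equation}
where $C_*$ has the form given in Theorem \ref{thm1}.
\end{lm}

\begin{proof}
Let $\mathcal M$ solve the forward equation
$d\mathcal M=\Delta\mathcal M\,dt+\bR\,dW$ with zero initial and boundary
values. By It\^o's formula,
\[
\E\|\mathcal M(t)\|^2+2\E\int_0^t\|\nabla\mathcal M\|^2\,ds\le\eps^2 .
\]
The stochastic integrals cancel in $\bh-\mathcal M$. Hence, almost surely,
\[
(\partial_t+\cA^*)(\bh-\mathcal M)=-(\cA^*+\Delta)\mathcal M
\quad\text{in }L^2(0,T;H^{-1}).
\]
For each $\omega$, let $\mathcal N$ solve this backward equation with zero
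terminal and boundary values. It is measurable in $\omega$, as a limit of
Galerkin approximations. The energy estimate gives
\[
\sup_t\|\mathcal N(t)\|^2\le
C_0(1+\mu)^2e^{C_0T(1+\mu)}\int_0^T\|\nabla\mathcal M\|^2\,dt .
\]
Now take $U=\bh-\mathcal M-\mathcal N$ and enlarge $C_0$.
\end{proof}

\begin{prop}\label{propweight}
For $0\le t<T$ we have $\E[\kappa(t)\|\bh(t)\|^2]\le2C_*\eps^2$. Under the
assumption of Theorem \ref{thm1}, $\kappa(0)>0$.
\end{prop}

\begin{proof}
The function $\Lambda$ is jointly measurable, since it suffices to test its
defining inequality on a countable dense set of terminal data. Almost
surely,
\[
\frac{\|\bh(t)\|^2}{1+\Lambda(t)}\le2\|\bh(t)-U(t)\|^2+2\|u_1\|_{Q_0}^2 .
\]
Take expectations, and use \eqref{dec} and the $\cF_t$-measurability of
$\bh(t)$. This proves the inequality. Under the assumption of Theorem
\ref{thm1}, Lemma \ref{lmobs}(ii) and \eqref{energy} show that
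$\Lambda(0)<\infty$ with positive probability. Since $\cF_0$ is trivial,
$\kappa(0)=\E[(1+\Lambda(0))^{-1}]>0$.
\end{proof}

\subsection{Observation through a Fluctuating Coefficient}

We now assume (M). The idea is to vary the Brownian path on a short interval
$(t,t+\delta)$ while keeping it fixed elsewhere. This changes neither
$\bh(t)$ nor the coefficients in $I\times\cD$ after time $t+\delta$.
Proposition \ref{propprop} then forces the variation of $U(t+\delta)$ to be
small as well. What remains in the equation is $(\partial_wF)^{\top}U$,
which must therefore be small.

Fix a nonnegative $\phi\in C_c^\infty(0,1)$ with integral $1$. For
$[t,t+\delta]\subset I$, let
$\phi_{t,\delta}(s)=\delta^{-1}\phi((s-t)/\delta)$. Let $\cG_{t,\delta}$ be
generated by the null sets and the variables $W(s)$ with
$s\notin(t,t+\delta)$. Then $\overline W(s)=\E[W(s)\mid\cG_{t,\delta}]$
equals $W(s)$ outside $(t,t+\delta)$ and interpolates linearly inside. The
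bridge $W-\overline W$ is independent of $\cG_{t,\delta}$ and has variance at
most $\delta$. For $x\in\cD$ define
\begin{equation}\label{cdelta}
\bc_\delta(t,x)=\int_t^{t+\delta}\phi_{t,\delta}(s)\,
\E\big[\partial_wF(s,x,W(s))\mid\cG_{t,\delta}\big]\,ds .
\end{equation}
This is a bounded Borel function of $(t,x,W(t),W(t+\delta))$.

\begin{prop}\label{propvirt}
Assume \textup{(M)} and either \textup{(Q1)} or \textup{(Q2)}. Let
$\cB\Subset\cD$ be a ball and let $n\ge1$. There are $C_n,\ell_n>0$,
independent of the solution of \eqref{adj}, with the following property. If
\[
0<\ell\le\ell_n,\qquad [t_0,t_0+\ell]\subset I,\qquad
\Omega'\in\sigma(W(s):s\ge t_0+\ell),\qquad \delta=e^{-2(n+1)/\ell},
\]
then the function $U$ of Lemma \ref{lmdec} satisfies
\begin{equation}\label{virt}
\|\bc_\delta^\top U\|_{L^2(\Omega'\times(t_0,t_0+\ell/3);H^{-1}(\cB))}
\le e^{C_n/\ell}\eps+e^{-n/\ell}\|U(t_0+\ell)\|_{\Omega'\times G}.
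\end{equation}
\end{prop}

\begin{proof}
Put $\sM=\|U(t_0+\ell)\|_{\Omega'\times G}$. Take $\ell$ so small that
$\delta\le\ell^2/18\le\ell/3$. Fix $t\in(t_0,t_0+\ell/3)$ and write
$\cG=\cG_{t,\delta}$. Then $\Omega'\in\cG$ and $\cF_t\subset\cG$. If $\Theta$
is a real random variable independent of $\cG$, and $X$ takes values in a
separable Banach space $\mathcal X$, the conditional Cauchy--Schwarz
inequality gives
\begin{equation}\label{ccs}
\big\|\E[\,|\Theta|\,\|X\|_{\mathcal X}\mid\cG]\big\|_{L^2(\Omega')}
\le\|\Theta\|_{L^2(\Omega)}\|X\|_{L^2(\Omega';\mathcal X)} .
\end{equation}

\noindent\textbf{Step 1. The variation of $U$.}
Define
\[
\Xi=\int_t^{t+\delta}\phi_{t,\delta}'(s)\,dW(s),\qquad V=\E[\Xi\,U\mid\cG],
\]
where the conditional expectation is taken in
$C([0,t_0+\ell];L^2)\cap L^2(0,t_0+\ell;H_0^1)$. The variable $\Xi$ is
centered Gaussian, with $\|\Xi\|_{L^2(\Omega)}=C\delta^{-3/2}$ and
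$\E[\Xi W(s)]=\phi_{t,\delta}(s)$. This covariance vanishes outside
$(t,t+\delta)$. Hence the Gaussian family $(\Xi,W-\overline W)$ is
independent of $\cG$.

Since $\bh(t)$ is $\cG$-measurable, $\E[\Xi\,\bh(t)\mid\cG]=0$. So
\eqref{dec}, \eqref{energy} and \eqref{ccs} give
\begin{equation}\label{Vbounds}
\|V(t)\|_{\Omega\times G}+\|V_1\|_{\Omega\times(0,t_0+\ell)\times G_0}
\le C\delta^{-3/2}\eps,\qquad
\Big\|\sup_{s\le t_0+\ell}\|V(s)\|\Big\|_{L^2(\Omega')}\le C\delta^{-3/2}\sM .
\end{equation}
On $I\times\cD$, put $\bar\ba(s,x)=F(s,x,\overline W(s))$, and let
$\bar\cA^*$ be $\cA^*$ with $\bar\ba$ in place of $\ba$. By (M), its
coefficients are $\cG$-measurable. Multiply the weak form of \eqref{frozen}
by $\Xi$ and condition on $\cG$, using a countable dense family of test
functions. Almost surely,
\begin{equation}\label{Veq}
\partial_sV+\bar\cA^*V=-\Psi\quad\text{in }(t,t_0+\ell)\times\cD,\qquad
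\Psi=\E[\Xi(\ba-\bar\ba)^\top U\mid\cG].
\end{equation}
The source $\Psi$ vanishes for $s\ge t+\delta$. Moreover,
\begin{equation}\label{bridge}
|\ba-\bar\ba|\le C|W(s)-\overline W(s)|,\qquad
\|\Xi\,(W(s)-\overline W(s))\|_{L^2(\Omega)}\le C\delta^{-1}.
\end{equation}
By \eqref{ccs} and \eqref{energy}, this implies
\begin{equation}\label{Psi}
\int_t^{t+\delta}\|\Psi(s)\|_{\Omega'\times\cD}\,ds\le C\sM .
\end{equation}

\noindent\textbf{Step 2. Smallness of $V(t+\delta)$.}
Fix a ball $\cB'$ with $\cB\Subset\cB'\Subset\cD$. We claim that, for every
$n'\ge1$ and all sufficiently small $\ell$,
\begin{equation}\label{Vend}
\|V(t+\delta)\|_{\Omega'\times\cB'}\le
\delta^{-3/2}\big(e^{C_{n'}/\ell}\eps+e^{-n'/\ell}\sM\big).
\end{equation}
Each use of Proposition \ref{propprop} below is pathwise, on an interval of
length $\ell/3$. We then take $L^2(\Omega')$ norms and use \eqref{Vbounds}.
Let $\cD_1$ and $\cD_2$ be concentric with $\cD_0$, with one half and one
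quarter of its radius. We first prove \eqref{Vend} with $\cD_2$ in place of
$\cB'$.

Under (Q1), $\Psi=0$ on $\cD_0$. Apply Proposition \ref{propprop} in the
domain $\cD_0$, starting from time $t$. Since $\delta\le\ell^2/9$, this gives
the assertion.

Under (Q2), the second component of $V$ solves, in
$(t,t_0+\ell)\times\cD_0$,
\[
\partial_sV_2+L_2V_2+a_{22}V_2-\dv(V_2B_{22})
=-\E[\Xi a_{12}u_1\mid\cG]+\dv(V_1B_{12}).
\]
Since $\cD_0\subset G_0$, the right-hand side has norm at most
$C\delta^{-3/2}\eps$ in $L^2(\Omega\times(t,t_0+\ell);H^{-1}(\cD_0))$.
Subtract the solution of this equation with zero terminal and lateral
values, whose norm in $L^2(\Omega;C([t,t_0+\ell];L^2(\cD_0)))$ has the same
bound. Proposition \ref{propprop} applies to the difference. It bounds
$\sup_{t\le s\le t+\ell^2/9}\|V_2(s)\|_{\cD_1}$, in $L^2(\Omega')$, by the
right-hand side of \eqref{Vend}, for any $n'$. After time $t+\delta$,
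equation \eqref{Veq} is homogeneous, so Caccioppoli's inequality gives
\[
\|V(t+\delta)\|_{\cD_2}\le C\ell^{-1}
\|V\|_{(t+\delta,\,t+\ell^2/9)\times\cD_1}.
\]
The component $V_1$ on the right is bounded by \eqref{Vbounds}. As $n'$ is
arbitrary, the assertion on $\cD_2$ follows in this case too.

Finally, apply Proposition \ref{propprop} in $\cD$, starting from time
$t+\delta$ and from the ball $\cD_2$, with exponent $n'+1$. Its first term
carries a factor $e^{C/\ell}$. Insert the estimate on $\cD_2$ with an
exponent larger than $n'+1+C$. This proves \eqref{Vend}.

\smallskip\noindent\textbf{Step 3. Smallness of the integral of $\Psi$.}
For open sets $\mathcal O\Subset\mathcal O'\subset\cB'$, the local energy
estimate for \eqref{Veq} on $[t,t+\delta]$ reads
\begin{align*}
&\sup_s\|V(s)\|_{\mathcal O}+\|\nabla V\|_{(t,t+\delta)\times\mathcal O}\\
&\qquad\le C\Big(\|V(t+\delta)\|_{\cB'}+\int_t^{t+\delta}\|\Psi\|_{\cD}\,ds
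+\delta^{1/2}\sup_s\|V(s)\|_{\mathcal O'}\Big).
\end{align*}
Use it three times, on fixed nested balls between $\cB$ and $\cB'$. The
resulting factor $\delta^{3/2}$ cancels the factor $\delta^{-3/2}$ in the
second estimate of \eqref{Vbounds}. With \eqref{Psi} we obtain
\[
\|V\|_{L^2(\Omega'\times(t,t+\delta);H^1(\cB))}\le
C\big(\|V(t+\delta)\|_{\Omega'\times\cB'}+\sM\big).
\]
By \eqref{Veq},
$\int_t^{t+\delta}\Psi\,ds=V(t)-V(t+\delta)-\int_t^{t+\delta}\bar\cA^*V\,ds$.
Therefore
\begin{equation}\label{intPsi}
\Big\|\int_t^{t+\delta}\Psi\,ds\Big\|_{L^2(\Omega';H^{-1}(\cB))}\le
C\delta^{-3/2}\big(e^{C_{n'}/\ell}\eps+e^{-n'/\ell}\sM\big)+C\delta^{1/2}\sM .
\end{equation}

\noindent\textbf{Step 4. Identification of this integral.}
Gaussian integration by parts for the pair $(\Xi,W(s)-\overline W(s))$, which
is independent of $\cG$, gives
\[
\E[\Xi(\ba-\bar\ba)(s,x)\mid\cG]
=\phi_{t,\delta}(s)\,\E[\partial_wF(s,x,W(s))\mid\cG].
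\]
In the definition of $\Psi$, write $U(s)=\bh(t)+(U(s)-\bh(t))$. The first
term is $\cG$-measurable, so it contributes exactly
$\bc_\delta(t)^\top\bh(t)$ to $\int\Psi\,ds$. Using \eqref{bridge},
\eqref{ccs} and \eqref{dec} for the remainder, we get
\begin{equation}\label{ident}
\Big\|\bc_\delta(t)^\top U(t)-\int_t^{t+\delta}\Psi\,ds\Big\|_{\Omega'\times\cB}
\le C\eps+\frac C\delta\int_0^\delta\|U(t+s)-U(t)\|_{\Omega'\times G}\,ds .
\end{equation}
The inequality $\|v\|^2\le\|v\|_{H^{-1}}\|v\|_{H^1_0}$ and \eqref{energy}
imply
\[
\int_{t_0}^{t_0+\ell/3}\|U(t+s)-U(t)\|^2_{\Omega'\times G}\,dt\le Cs\sM^2,
\qquad 0\le s\le\delta .
\]
Combine \eqref{intPsi} and \eqref{ident}, and then take the $L^2$ norm in
$t$. The left-hand side of \eqref{virt} is thus at most a constant times the
right-hand side of \eqref{intPsi}. For $n'=4(n+1)$ we have
$\delta^{-3/2}e^{-n'/\ell}=\delta^{1/2}=e^{-(n+1)/\ell}$. This proves
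\eqref{virt} for small $\ell$.
\end{proof}

\begin{prop}\label{propobs}
Under the assumptions of Theorem \ref{thm2}, or those of Theorem \ref{thm3}
with $G_0=\emptyset$, there is $C$ such that every solution of \eqref{adj}
satisfies $\|\bh(0)\|\le C\eps$.
\end{prop}

\begin{proof}
\textbf{Step 1. A pointwise inequality.}
Let $\bc^*=\partial_wF(P_*)$, and let $\mathbf e_1,\mathbf e_2$ be the
standard basis of $\R^2$. For $v\in\R^2$ define
\[
(\Pi v,\ \mathsf Tv)=
\begin{cases}
(v_2,\ v_2\mathbf e_j/c^*_{2j})&\text{in cases (a) and (b)},\\
(v_1,\ v_1\mathbf e_j/c^*_{1j})&\text{in case (c)},\\
(v,\ (\bc^*)^{-1}v)&\text{in case (d)}.
\end{cases}
\]
Take $r>0$ small, so that $[t_*-r,t_*]\subset I$ and
$\cB=\cB_r(x_*)\Subset\cD$, with $\cB\subset G_0$ in case (a). We also
require the hypotheses stated near $(t_*,x_*)$ to hold on
$[t_*-r,t_*]\times\cB$. For $t_*-r\le t\le t_*$ set
\[
\Omega_t=\{|W(s)-w_*|\le r\text{ for all }s\in[t,t_*]\}.
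\]
These events have positive probability, increase with $t$, and satisfy
$\Omega_t\in\sigma(W(s):s\ge t)$.

Let $t_*-r\le t_0\le t<t+\delta\le t_*$. On $\Omega_{t_0}$ we have
$|\overline W-w_*|\le r$ in $[t,t+\delta]$. The function $\partial_wF$ is
bounded and continuous, and the bridge has variance at most $\delta$. Hence
$\bc_\delta(t,x)$ is uniformly as close to $\bc^*$ as we wish on
$\Omega_{t_0}\times\cB$, provided $r$ and $\delta$ are small. Its $(1,j)$
entry is zero in case (b), and its $(2,j)$ entry is zero in case (c). We can
therefore fix $r$ so that, for all small $\delta$,
\begin{equation}\label{point}
\bc_\delta(t,x)^\top v\cdot\mathsf Tv\ge\tfrac12|\Pi v|^2-C\chi_{G_0}(x)v_1^2
\qquad\text{on }\Omega_{t_0}\times\cB,\quad v\in\R^2 .
\end{equation}
The last term is needed only in case (a).

\smallskip\noindent\textbf{Step 2. An estimate on one time interval.}
Put $\mathsf m(t)=\|U(t)\|_{\Omega_t\times G}$. Let
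$t_*-r\le t_0<t_0+\ell\le t_*$, $J=(t_0,t_0+\ell/3)$ and
$\sM=\mathsf m(t_0+\ell)$. Apply Proposition \ref{propvirt} with
$\Omega'=\Omega_{t_0+\ell}\supset\Omega_{t_0}$. Let
$0\le\zeta\in C_c^\infty(\cB)$ equal $1$ on $\cB_{r/2}(x_*)$, and pair
$\bc_\delta^\top U$ with $\chi_{\Omega_{t_0}}\zeta\,\mathsf TU$. By
\eqref{energy}, the latter has norm at most $C\sM$ in
$L^2(\Omega'\times J;H_0^1(\cB))$. From \eqref{point} and \eqref{dec} we get
\[
\|\Pi U\|^2_{\Omega_{t_0}\times J\times\cB_{r/2}(x_*)}\le
C\eps^2+C\sM\big(e^{C_n/\ell}\eps+e^{-n/\ell}\sM\big).
\]
By Young's inequality, with a larger $C_n$,
\[
\|\Pi U\|_{\Omega_{t_0}\times J\times\cB_{r/2}(x_*)}\le
e^{C_n/\ell}\eps+Ce^{-n/(2\ell)}\sM .
\]
Now apply Lemma \ref{lmobs} pathwise on $J$. We use part (i) in cases (a)
and (d), part (iii) in case (b), and part (ii) in case (c). In cases (a) and
(b), the required norm of $u_1$ is bounded by \eqref{dec}. The factor
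$e^{C/\ell}$ in that lemma does not depend on $n$. Fixing $n$ large, we find
$C_1>0$ such that, for all sufficiently small $\ell$,
\begin{equation}\label{onestep}
\mathsf m(t_0)\le e^{C_1/\ell}\eps+e^{-1/\ell}\,\mathsf m(t_0+\ell).
\end{equation}

\noindent\textbf{Step 3. Summation.}
We use Miller's telescoping argument \cite{Mi}. Let
$\vartheta=(C_1+1)/(C_1+2)$, $t_i=t_*-\vartheta^i$ and
$\ell_i=t_{i+1}-t_i$. Then $(C_1+2)/\ell_i=(C_1+1)/\ell_{i+1}$. For $i\ge i_0$,
with $i_0$ large and independent of the solution, \eqref{onestep} gives
\[
e^{-(C_1+1)/\ell_i}\mathsf m(t_i)-e^{-(C_1+1)/\ell_{i+1}}\mathsf m(t_{i+1})
\le e^{-1/\ell_i}\eps .
\]
The function $\mathsf m$ is bounded and $\sum_ie^{-1/\ell_i}<\infty$.
Summing over $i\ge i_0$ therefore yields $\mathsf m(t_{i_0})\le C\eps$.
Finally, $\bh(0)$ is deterministic, so \eqref{dec} and \eqref{energy} give
\[
\PP(\Omega_{t_{i_0}})^{1/2}\|\bh(0)\|\le
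C\eps+\|U(0)\|_{\Omega_{t_{i_0}}\times G}\le
C\eps+C\mathsf m(t_{i_0})\le C\eps .\qedhere
\]
\end{proof}

\section{Proofs of the Main Controllability Results}\label{sec4}

Write $Y=(y,z)$ and $g=(g_1,g_2)$. For solutions of \eqref{sys} and
\eqref{adj}, It\^o's formula gives
\begin{equation}\label{dual}
\E\langle Y(T),\bh(T)\rangle=\langle Y_0,\bh(0)\rangle
+\E\iint_Q(\xi\cdot\bh+\chi_{G_0}fh+g\cdot\bR)\,dx\,dt .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Proposition \ref{propweight}, $\kappa(0)>0$ and
\[
\Big|\langle Y_0,\bh(0)\rangle+\E\iint_Q\xi\cdot\bh\,dx\,dt\Big|^2\le
2(1+T)C_*\Big(\frac{\|Y_0\|^2}{\kappa(0)}
+\E\int_0^T\frac{\|\xi\|^2}{\kappa}\,dt\Big)\eps^2 .
\]
Hence
\[
(\chi_{G_0}h,H,K)\longmapsto
-\langle Y_0,\bh(0)\rangle-\E\iint_Q\xi\cdot\bh\,dx\,dt
\]
is a well-defined bounded linear functional on a subspace of the Hilbert
space of adapted controls. Extend it with the same norm, and let
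$(f,g_1,g_2)$ represent the extension. These controls satisfy \eqref{cost},
after enlarging $C_0$. By \eqref{dual}, $\E\langle Y(T),\bh(T)\rangle=0$ for
every terminal datum $\bh(T)$. Thus $Y(T)=0$ almost surely.

For approximate controllability, the reachable set is a translate of the
linear space obtained for $Y_0=0$ and $\xi=0$. Let $\bh(T)$ be orthogonal to
that space. Then $\eps=0$ by \eqref{dual}, so $\bh(0)=0$. By Lemma
\ref{lmdec} and continuity in time, $\bh=U$ solves \eqref{frozen} almost
surely. Lemma \ref{lmbu} gives $\bh(T)=0$. Hence the reachable set is dense.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm2} and \ref{thm3}]
Proposition \ref{propobs} gives
$|\langle Y_0,\bh(0)\rangle|\le C\|Y_0\|\eps$. The preceding construction,
with $\xi=0$, produces null controls of norm at most $C\|Y_0\|$. The proof
of approximate controllability is unchanged, since it used only that
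$\eps=0$ implies $\bh(0)=0$. For Theorem \ref{thm3} we have
$G_0=\emptyset$, so both arguments involve only $g_1$ and $g_2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABL}
F. Alabau-Boussouira and M. L\'eautaud.
Indirect controllability of locally coupled wave-type systems and
applications.
\emph{J. Math. Pures Appl.}, \textbf{99} (2013), 544--576.

\bibitem{AKBGT}
F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos, and L. de Teresa.
New phenomena for the null controllability of parabolic systems: minimal
time and geometrical dependence.
\emph{J. Math. Anal. Appl.}, \textbf{444} (2016), 1071--1113.

\bibitem{BP}
C. Bardos and K. D. Phung.
Observation estimate for kinetic transport equations by diffusion
approximation.
\emph{C. R. Math. Acad. Sci. Paris}, \textbf{355} (2017), 640--664.

\bibitem{BT}
C. Bardos and L. Tartar.
Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques
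questions voisines.
\emph{Arch. Rational Mech. Anal.}, \textbf{50} (1973), 10--25.

\bibitem{BBEM}
M. Baroun, S. Boulite, A. Elgrou, and L. Maniar.
Null controllability for stochastic parabolic equations coupled by first and
zero order terms.
\emph{Appl. Math. Optim.}, \textbf{91} (2025), 31.

\bibitem{BM}
F. Boyer and M. Morancey.
Distributed null controllability of some 1D cascade parabolic systems.
\emph{Ann. Math. Blaise Pascal}, \textbf{32} (2025), 221--280.

\bibitem{dT}
L. de Teresa.
Insensitizing controls for a semilinear heat equation.
\emph{Comm. Partial Differential Equations}, \textbf{25} (2000), 39--72.

\bibitem{DL}
M. Duprez and P. Lissy.
Positive and negative results on the internal controllability of parabolic
equations coupled by zero- and first-order terms.
\emph{J. Evol. Equ.}, \textbf{18} (2018), 659--680.

\bibitem{EGR}
A. Elgrou, F. Gregorio, and A. Rhandi.
Controllability of forward stochastic reaction--convection--diffusion
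systems with cascade structure.
arXiv:2412.18050.

\bibitem{EFV}
L. Escauriaza, F. J. Fern\'andez, and S. Vessella.
Doubling properties of caloric functions.
\emph{Appl. Anal.}, \textbf{85} (2006), 205--223.

\bibitem{GBdT}
M. Gonz\'alez-Burgos and L. de Teresa.
Controllability results for cascade systems of $m$ coupled parabolic PDEs by
one control force.
\emph{Port. Math.}, \textbf{67} (2010), 91--113.

\bibitem{HL}
F. Huang and Z. Liu.
A counterexample to single-control null controllability of stochastic heat
equations.
arXiv:2611.34337.

\bibitem{IY}
O. Yu. Imanuvilov and M. Yamamoto.
Carleman inequalities for parabolic equations in Sobolev spaces of negative
order and exact controllability for semilinear parabolic equations.
\emph{Publ. Res. Inst. Math. Sci.}, \textbf{39} (2003), 227--274.

\bibitem{LL}
L. Liu and X. Liu.
Controllability and observability of some coupled stochastic parabolic
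systems.
\emph{Math. Control Relat. Fields}, \textbf{8} (2018), 829--854.

\bibitem{Lu}
Q. L\"u.
Some results on the controllability of forward stochastic heat equations
with control on the drift.
\emph{J. Funct. Anal.}, \textbf{260} (2011), 832--851.

\bibitem{LW1}
Q. L\"u and Y. Wang.
Null controllability of a stochastic parabolic equation with a
space-dependent analytic noise coefficient.
arXiv:2609.28937.

\bibitem{LW2}
Q. L\"u and Y. Wang.
Controllability of stochastic evolution equations via samplewise
deterministic controllability of random-coefficient evolution equations.
arXiv:2611.35354.

\bibitem{Mi}
L. Miller.
A direct Lebeau--Robbiano strategy for the observability of heat-like
semigroups.
\emph{Discrete Contin. Dyn. Syst. Ser. B}, \textbf{14} (2010), 1465--1485.

\bibitem{TZ}
S. Tang and X. Zhang.
Null controllability for forward and backward stochastic parabolic
equations.
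\emph{SIAM J. Control Optim.}, \textbf{48} (2009), 2191--2216.

\end{thebibliography}
\end{document}
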